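# Minimax online change point detection in networks with dependent edges

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online detection of a change in the mean of a sequence of networks whose edges may be dependent in an arbitrary way, subject only to a known bound $\sigma^2$ on the covariance operator. The noise law may vary with time. Over time, the noise is independent or, more generally, a martingale difference sequence without long-range dependence. Suppose that there are $n$ nodes, and that the change has location $\Delta$, Frobenius norm at least $\kappa$ and rank at most $r$. Let $\alpha$ be the false alarm probability, $L=\log(\Delta/\alpha)$ and $s=\kappa^2/(n\sigma^2)$. We give a polynomial-time procedure, which uses neither $r$ nor $\kappa$, whose expected delay truncated at $\Delta$ is at most of order

$$
D=1+\frac{L}{\log(1+ns)}+\min\left\{\frac{L}{\log(1+s\sqrt L)},\ \ \frac rs+\log\left(1+\frac{L}{\log(2+s/r)}\right)\right\}.
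$$

For weighted networks with $r\ge4$ and $\Delta\gtrsim D^2$, this is the minimax delay up to absolute constants, at every signal strength. The lower bound persists for temporally independent networks if $r\le\sqrt L$, $s\le L^{-1/2}$ or $s\ge r$. For binary networks of density at most $\rho$, with $\sigma^2=2\rho$ and $\kappa\lesssim n\rho/\log n$, it persists up to an additive $O(\log L)$.

Dependence therefore costs only a constant factor when $s\le 1/L$. For stronger changes it creates a new rate. If $r\ge4$ is bounded, $s\asymp1$ and $L\lesssim\log n$, then the minimax delay for weighted networks is of order $\log\log(\Delta/\alpha)$.

## 1 Introduction

We observe networks $A(1),A(2),\ldots$ on a common set of $n$ nodes, with means $\Theta(1),\Theta(2),\ldots$. After an unknown time $\Delta$, the mean moves from one unknown matrix to another. We wish to raise an alarm soon after $\Delta$, while keeping the probability of any false alarm below $\alpha$.

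Yu, Madrid Padilla, Wang and Rinaldo (2021) initiated the minimax study of this problem. They examined how the delay depends on the size and rank of the change, and on the computing time allowed. Their theory requires independent edges, a restriction noted in their Remark 1.

This restriction excludes many networks of interest. In a proximity network, two people who are close to a third are likely to be close to each other. Such dependence matters even when it leaves every correlation at zero. In a random geometric graph of density $\rho$ on the two-dimensional torus, the edges are pairwise independent. Yet the centred adjacency matrix has eigenvalues of order $n\rho$, whereas spectral thresholds designed for independent edges are of order $\sqrt{n\rho}$.

The usual benefit of low rank comes from spectral concentration of the noise. It is therefore unclear whether low rank helps at all when only second moments are controlled. We show that it does, and we determine by how much.

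### 1.1 List of contributions

- **A procedure that needs only second moments.** Theorem 1 bounds its delay by a multiple of $D$. The procedure discards eigenspaces in rounds, at a doubly exponential rate, and its analysis uses no matrix concentration inequality. For fixed $\alpha$ and weak changes, the bound improves on both the polynomial-time and the NP-hard bounds of Yu et al. (2021), even in their model.

- **A matching lower bound.** Theorem 2 shows that $D$ is the minimax delay for weighted networks, for all $4\le r\le n$ and all signal strengths, provided that $\Delta\gtrsim D^2$. There is no logarithmic gap. Theorem 3 gives the version for binary networks, under an upper bound on $\kappa$.

- **A doubly logarithmic cost of dependence.** The last term of $D$ is unavoidable even for networks that are independent over time. To prove this, we construct noise from the Weyl operators over $\mathbb F_3$. With a probability that does not decay with $n$, a stretch of this noise exactly reproduces data containing a low-rank change.

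We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. The Frobenius, operator and entrywise maximum norms are $\|\cdot\|_{\rm F}$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_\infty$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $\lesssim$ and $\asymp$ hide only such constants.

## 2 Methods

**Definition 1.** A *weighted network* is a random real symmetric $n\times n$ matrix $A$. It is *binary* if its entries lie in $\{0,1\}$ and its diagonal is zero. We write $\operatorname{Cov}(A)\preceq v$ if $\operatorname{Var}\langle A,U\rangle\le v\|U\|_{\rm F}^2$ for every matrix $U$.

For a binary network, one may take $v$ to be twice the largest eigenvalue of the covariance matrix of the edges. Suppose that all edge probabilities are at most $\rho$. Then $v=2\rho$ is valid for uncorrelated edges, which covers inhomogeneous Bernoulli networks and the geometric graph above. By Gershgorin's theorem, $v=4\rho$ is valid for non-positively correlated edges with a fixed total, as in a random spanning tree.

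**Definition 2.** For integers $d\ge1$ and $t\ge16d$, the *paired differences* are

$$
X_i=A(t-4d+i)-A(\lfloor t/4\rfloor-4d+i),\qquad i=1,\ldots,4d.
$$

We write $\bar X_I$ for their average over an index set $I$.

The first $2d$ differences select a nested sequence of subspaces. The next $d$ propose a direction within each subspace, and the last $d$ test these directions.

> **Algorithm 1** (Spectral elimination)
>
> **Input:** $X_1,\ldots,X_{3d}$ and $b\ge2$.
>
> 1. Put $P_0=I_n$ and $m_j=\lceil n8^{-j}b^{1-2^j}\rceil$ for $j\ge0$.
> 2. Take consecutive batches $I_1,\ldots,I_d\subset\{1,\ldots,2d\}$ with $|I_j|=\lceil d2^{-j}\rceil$.
> 3. For $j=1,\ldots,d$, diagonalise $P_{j-1}\bar X_{I_j}P_{j-1}$ on the range of $P_{j-1}$. Let $P_j$ project onto the $m_j$ eigenvectors with the largest absolute eigenvalues, breaking ties by a fixed rule.
> 4. With $I=\{2d+1,\ldots,3d\}$, put $U_j=P_j\bar X_IP_j/\|P_j\bar X_IP_j\|_{\rm F}$, where $0/0=0$.
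>
> **Output:** $U_0,\ldots,U_d$.

> **Algorithm 2** (Online detection)
>
> **Input:** the sequence $\{A(t)\}$, $\sigma$ and $\alpha$.
>
> At time $t$, put $\ell=\lceil6\log(t/\alpha)\rceil$. For each $d\in\{1,2,4,\ldots\}$ with $16d\le t$, and each $b\in\{2,4,\ldots,2^\ell\}$, do the following.
>
> 1. Run Algorithm 1 on the paired differences.
> 2. Put $k=\min(d,\ell)$ and $\tau=4\sigma\sqrt{k/d}\,e^{\ell/k}$.
> 3. Take $k$ consecutive groups $J\subset\{3d+1,\ldots,4d\}$, each of size $\lfloor d/k\rfloor$.
> 4. Stop if, for some $j$, at least half of the groups satisfy $\langle U_j,\bar X_J\rangle>\tau$.
>
> **Output:** the stopping time $\hat t$.

Each round of Algorithm 1 roughly squares the fraction $m_j/n$ of surviving dimensions. A smaller subspace contains less noise, so the batches can shrink geometrically until they consist of a single difference.

Only $O(\log\log n)$ of the projections are distinct. If partial sums of the data are stored and an eigendecomposition has cubic cost, then time step $t$ requires $O\{n^3\log^3(t/\alpha)\}$ operations.

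## 3 Theory

Section 3.1 states the model. Sections 3.2 and 3.3 give the upper and lower bounds, Section 3.4 interprets them, and Section 3.5 relates them to the literature. All proofs are in the appendices.

### 3.1 Assumptions

Let $\mathcal F_t$ be the $\sigma$-field generated by $A(1),\ldots,A(t)$.

**Assumption 1.**

(a) There are deterministic matrices $\Theta(t)$ such that $\mathbb E\{A(t)\mid\mathcal F_{t-1}\}=\Theta(t)$ and $\operatorname{Cov}\{A(t)\mid\mathcal F_{t-1}\}\preceq\sigma^2$.

(b) For every $t$, the families $\{A(u):u\le t\}$ and $\{A(u):u>2t\}$ are independent.

The main example is a sequence of independent networks with $\operatorname{Cov}\{A(t)\}\preceq\sigma^2$. The dependence between edges is a nuisance. It may vary over time, and such variation must not trigger an alarm.

**Assumption 2** (One change point). We have $\Theta(t)=\Theta_1$ for $t\le\Delta$ and $\Theta(t)=\Theta_1+M$ for $t>\Delta$, where $\|M\|_{\rm F}\ge\kappa>0$ and $\operatorname{rank}(M)\le r$.

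**Assumption 3** (No change point). The mean $\Theta(t)$ does not depend on $t$.

Throughout, $n\ge2$, $0<\alpha\le1/10$, $L=\log(\Delta/\alpha)$ and $s=\kappa^2/(n\sigma^2)$. For $\chi\ge1$, define

$$
D_{\rm F}=\frac{L}{\log(1+s\sqrt L)},\qquad D_{\rm E}(\chi)=\log\left(1+\frac{L}{\log(2+\chi s/r)}\right),
$$

$$
D(\chi)=1+\frac{L}{\log(1+ns)}+\min\left\{D_{\rm F},\ \frac rs+D_{\rm E}(\chi)\right\}.
$$

The rate in the abstract is $D=D(1)$. The parameter $\chi$ is needed only for binary networks.

### 3.2 Main results

**Theorem 1.** *Let Assumption 1 hold, and let $\hat t$ be the output of Algorithm 2.*

*(i) Under Assumption 3, $\mathbb P(\hat t<\infty)\le\alpha$.*

*(ii) Under Assumption 2, $\mathbb P(\hat t\le\Delta)\le\alpha$ and*

$$
\mathbb P(\hat t-\Delta>x)\le2e^{-cx/D},\qquad 0\le x\le\Delta.
$$

It follows that $\mathbb E\min\{(\hat t-\Delta)_+,\Delta\}\lesssim D$. If $\Delta\ge CD\log(1/\alpha)$, it also follows that $0<\hat t-\Delta\le CD\log(1/\alpha)$ with probability at least $1-2\alpha$.

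The terms of $D$ correspond to different tasks. Testing a known direction takes $L/\log(1+ns)$ observations. Finding and testing a direction without using the rank takes $D_{\rm F}$. Alternatively, elimination starts to work after $r/s$ observations. Each further round then roughly doubles the attainable false alarm exponent, which gives $D_{\rm E}(1)$.

### 3.3 A lower bound

For a class $\mathcal C$ of laws satisfying Assumption 1, define the minimax delay

$$
\mathfrak D(\mathcal C)=\inf_T\sup\ \mathbb E\min\{(T-\Delta')_+,\Delta\}.
$$

The infimum is over stopping times with $\mathbb P(T<\infty)\le\alpha$ under every law in $\mathcal C$ that satisfies Assumption 3. The supremum is over laws in $\mathcal C$ that satisfy Assumption 2 with a change location $\Delta'\in[\Delta,2\Delta]$.

Some truncation is necessary because the initial mean is unknown. With Gaussian noise, for example, a law with a change is equivalent to the law with constant mean $\Theta_1+M$. Hence $T=\infty$ has positive probability under it.

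Let $\mathcal W$ be the class of all laws satisfying Assumption 1. Let $\mathcal W^{\rm ind}$ be the subclass in which the networks are independent over time.

**Theorem 2.** *There is an absolute constant $C_0$ such that, if $4\le r\le n$ and $\Delta\ge C_0D^2$, then*

$$
\mathfrak D(\mathcal W)\asymp D.
$$

*Moreover, $\mathfrak D(\mathcal W^{\rm ind})\asymp D$ if, in addition,*

$$
r\le\sqrt L\qquad\text{or}\qquad s\le L^{-1/2}\qquad\text{or}\qquad s\ge r. \tag{1}
$$

For binary networks, fix $\rho\in(0,1]$ and put $\sigma^2=2\rho$. Let $\mathcal B\subset\mathcal W$ and $\mathcal B^{\rm ind}\subset\mathcal W^{\rm ind}$ consist of the binary sequences with $\|\Theta(t)\|_\infty\le\rho$. Let $\mathcal B^0\subset\mathcal B^{\rm ind}$ be the subclass with independent edges.

**Theorem 3.** *Let $4\le r\le n$, $\Delta\ge C_0D^2$ and $\kappa\le c_0n\rho/\log n$, where $c_0$ is a small absolute constant.*

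*(i) We have $D(\rho^{-1}\log^2n)\lesssim\mathfrak D(\mathcal B)\lesssim D$. Under (1), the same holds for $\mathcal B^{\rm ind}$.*

*(ii) We have $D_0\lesssim\mathfrak D(\mathcal B^0)\lesssim D\lesssim D_0+L$, where*

$$
D_0=1+\frac{\min(r,\sqrt L)}{s}+\frac{L}{ns}.
$$

The two rates in (i) differ by at most an additive $O(\log L)$. They have the same order when $\rho$ is bounded below and $L\ge(\log\log n)^2$.

### 3.4 The cost of dependence

We read off two regimes under the conditions of Theorems 2 and 3.

**Weak changes.** If $s\le1/L$, then $D_0\ge L$ and so $D\asymp D_0$. A covariance bound is then as useful as full independence of the edges, both statistically and computationally.

**Changes at the noise level of one network.** If $s\asymp1$ and $L\lesssim\log n$, then

$$
D\asymp\min\left\{r+\log L,\ \frac{L}{\log L}\right\}.
$$

As the rank grows, the delay moves from $\log L$ to $L/\log L$.

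For a concrete comparison, take temporally independent binary networks with $r=4$, $s=1$, $\Delta=n$, and fixed $\rho$ and $\alpha$. Theorem 3 gives

$$
\mathfrak D(\mathcal B^{\rm ind})\asymp\log\log n.
$$

With independent edges the delay is bounded. Indeed, by Lemma 5 of Yu et al. (2021), the noise in a CUSUM matrix has operator norm $O(\sqrt{n\rho}+\sqrt L)$ outside an event of probability $e^{-CL}$. The signal after $d\le\Delta$ steps has operator norm at least $c\kappa\sqrt{d/r}$, so a constant $d$ suffices.

### 3.5 Comparisons with existing work

In the notation of Yu et al. (2021), $\kappa_0=\kappa/(n\rho)$ and $s=\kappa_0^2n\rho/2$. Their polynomial-time and NP-hard delay bounds have orders $rL/s$ and $\max(r^2/n,\log r)L/s$. For fixed $\alpha$ and $s\le1/L$, Theorem 1 replaces both by $\{\min(r,\sqrt L)+L/n\}/s$.

For large $r$, this is smaller than the rate $\log(1/\alpha)\max(1,r^2/n)/s$ in their Proposition 3. That proposition concerns an untruncated expectation, which we do not bound. Theorem 1 does show that its rate is not a lower bound on the delay quantiles that their algorithms control. Its proof draws a new perturbation for each post-change network, whereas the model keeps the perturbation fixed.

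Xu, Dubey and Yu (2021) treat missing values and temporal dependence, and compare their delay with the same lower bound. Madrid Padilla, Yu and Priebe (2022) allow dependence through latent positions in an offline problem. For testing at a fixed level with independent noise, rank-free Frobenius separation rates appear in Carpentier and Nickl (2015) and Ghoshdastidar et al. (2020).

Tang, Chen, Li and Yu (2026) study online detection under heavy tails. Our term $L/\log(1+ns)$ is the analogue of their univariate finite-moment rates. Their multivariate classes have independent coordinates and no rank constraint. Minsker (2018) estimates a matrix mean in operator norm from second moments. Thresholding at his error bound would suggest a delay of order $r(L+\log n)/s$.

Several of our ingredients have precedents.

- Algorithm 1 is a matrix relative of median elimination for bandits (Even-Dar, Mannor and Mansour, 2006). Iterated spectral dimension reduction also appears in robust mean estimation (Bateni, Minasyan and Dalalyan, 2022).
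- Learning a direction on one sample and testing it on another is used by Yu et al. (2021) and Kim and Ramdas (2024). Our scalar test is the classical median of means.
- The reduction to a single block of observations follows Lai (1998).
- Lemma 12 was prompted by Lovett, Moore and Russell (2015) and Zhao (2018). They show that a few elements of a group can have common invariant, or nearly invariant, vectors in a large irreducible representation. Weyl and parity operators are standard; see Gross (2006).

## 4 Discussions

We have determined the minimax delay for weighted networks under a covariance bound and attained it in polynomial time. The constants in Algorithm 2 are chosen for the proofs, and we have not studied its numerical performance.

Three questions remain open. First, when (1) fails, our matching lower bound uses temporally dependent noise, and we do not know the rate for $\mathcal W^{\rm ind}$ throughout that range. Second, an additive gap of order $\log L$ remains for sparse binary networks. Third, the lower bounds beyond $D_0$ use noise laws that vary over time. If the pre-change networks are known to be identically distributed, then their law can be partly learned, and strong changes might be detected sooner.

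# Appendices

Appendix A contains the lemmas, and Appendix B derives the theorems from them.

## A Network change point lemmas

### A.1 Lemmas for the upper bound

By scaling, we take $\sigma=1$ in this subsection. Fix $t$ and $d$, and suppose that all the paired differences have the same mean $M$, of rank at most $r$.

**Lemma 4.** *Let $a$ be an integer with $\lfloor t/4\rfloor\le a$ and $2a\le t-4d$. Let $\mathcal G_i$ be generated by the $A(u)$ with $u\le\lfloor t/4\rfloor-4d+i$ or $2a<u\le t-4d+i$. Then*

$$
\mathbb E(X_i\mid\mathcal G_{i-1})=M,\qquad\operatorname{Cov}(X_i\mid\mathcal G_{i-1})\preceq2.
$$

*Proof.* By Assumption 1(b), the observations up to $a$ are independent of those after $2a$. Given $\mathcal G_{i-1}$, the two terms of $X_i$ are therefore independent, and each is conditioned only on a part of its own past. The conditional means in Assumption 1(a) are deterministic, so both moment conditions survive this coarser conditioning. ∎

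Consequently, the average of a batch $I$ has conditional covariance $\preceq2/|I|$, given the data preceding the batch.

**Lemma 5.** *Let $N$ be a symmetric $m\times m$ matrix of rank at most $r$. Let $Y=N+\Xi$, where $\Xi$ is symmetric, $\mathbb E\Xi=0$ and $\operatorname{Cov}(\Xi)\preceq v$. For $2r\le m'\le m$, let $P$ project onto the $m'$ eigenvectors of $Y$ with the largest absolute eigenvalues. Then*

$$
\mathbb E\|N-PNP\|_{\rm F}\le5m\sqrt{rv/m'}.
$$

*Proof.* Let $Q=I-P$, and let $\Pi$ project onto the range of $N$. By Weyl's inequality, the $(m'+1)$th singular value of $Y$ is at most the $(m'+1-r)$th singular value of $\Xi$. Hence $\|QY\|_{\rm op}\le\sqrt{2/m'}\,\|\Xi\|_{\rm F}$. Since $QN=QY\Pi-Q\Xi\Pi$,

$$
\|QN\|_{\rm F}\le\sqrt{2r/m'}\,\|\Xi\|_{\rm F}+\|\Xi\Pi\|_{\rm F}.
$$

The covariance bound gives $\mathbb E\|\Xi\|_{\rm F}^2\le vm^2$ and $\mathbb E\|\Xi\Pi\|_{\rm F}^2\le vmr$. The claim follows from $\|N-PNP\|_{\rm F}\le2\|QN\|_{\rm F}$ and $2(\sqrt2+1)<5$. ∎

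**Lemma 6.** *In Algorithm 1, if $j=0$ or $m_j\ge2r$, then $\mathbb E\|M-P_jMP_j\|_{\rm F}\le114\sqrt{rnb/d}$.*

*Proof.* Put $x_i=n8^{-i}b^{1-2^i}$, so that $x_{i-1}^2/x_i=64nb\,8^{-i}$. If $m_{i-1}\ge2$, then $m_{i-1}\le2x_{i-1}$, and so

$$
m_{i-1}^2/m_i\le256\,nb\,8^{-i}. \tag{2}
$$

For $i\le j$, apply Lemma 5 conditionally on the earlier batches, with $N=P_{i-1}MP_{i-1}$ and $v=2^{i+1}/d$. This gives

$$
\mathbb E\|P_{i-1}MP_{i-1}-P_iMP_i\|_{\rm F}\le5\sqrt{512\,rnb/d}\;2^{-i}.
$$

Summing over $i$ proves the lemma. ∎

**Lemma 7.** *(i) Let $U$ be $\mathcal G_{3d}$-measurable with $\|U\|_{\rm F}\le1$. With conditional probability at least $1-e^{-\ell}$, more than half of the groups satisfy $|\langle U,\bar X_J-M\rangle|<\tau$.*

*(ii) Let $\Delta<t\le2\Delta$ and $\|M\|_{\rm F}=\kappa$, and let $C_1$ be a large absolute constant. Suppose that $d\log(1+\kappa^2)\ge C_1L$, and that*

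$$
m_j^2\le d\kappa^2\qquad\text{or}\qquad d\log\big(1+\kappa^2\sqrt L/m_j\big)\ge C_1L. \tag{3}
$$

*On the event $\|P_jMP_j\|_{\rm F}\ge\kappa/2$, the direction $U_j$ triggers an alarm with probability at least $3/4$, given $\mathcal G_{2d}$.*

*Proof.* (i) Each group has at least $d/(2k)$ elements. By Chebyshev's inequality, it violates the bound with probability at most $q=e^{-2\ell/k}/4$, given the earlier groups. The probability that at least half of the groups do so is at most $2^kq^{k/2}=e^{-\ell}$.

(ii) Write $P_j\bar X_IP_j=N+\Xi$, with $N=P_jMP_j$ and $\nu=\|N\|_{\rm F}\ge\kappa/2$. We have $d\kappa^2\ge C_1L\ge320$. By Chebyshev's and Markov's inequalities, each of the events

$$
|\langle\Xi,N\rangle|\le\nu^2/2,\qquad\|\Xi\|_{\rm F}^2\le20m_j^2/d
$$

has conditional probability at least $0.9$. On their intersection,

$$
\langle U_j,M\rangle\ge\frac{\nu^2/2}{\nu+m_j\sqrt{20/d}}\ge c\min\left\{\kappa,\ \frac{\kappa^2\sqrt d}{m_j}\right\}. \tag{4}
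$$

Put $y=L/d$. Since $6L\le\ell\le9L$, we have $\tau^2\le Cye^{18y}$. The first hypothesis gives

$$
\kappa^2\ge e^{C_1y}-1\ge(C_1-18)ye^{18y}.
$$

Under the first alternative in (3), the minimum in (4) equals $\kappa$. Under the second, $\kappa^2\sqrt L/m_j\ge(C_1-9)ye^{9y}$, so that $d\kappa^4/m_j^2\ge(C_1-9)^2ye^{18y}$. In both cases $\langle U_j,M\rangle\ge2\tau$ if $C_1$ is large. By (i), the alarm probability is at least $0.8-e^{-\ell}\ge3/4$. ∎

### A.2 Lemmas for the lower bound

We treat weighted and binary networks together. All networks constructed here have zero diagonal. Put $m=\lfloor n/2\rfloor$.

**Inputs and outputs.** An *input* is a symmetric matrix $Y$ with zero diagonal. It determines the law $G_Y$ of an *output* network as follows.

- In the weighted case, $\Theta_0=0$ and every input is admissible. The output is $Y+\sigma\gamma/\sqrt2$, where $\gamma$ is a standard Gaussian vector in the Euclidean space of inputs. We put $\chi=1$.
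- In the binary case, $\Theta_0$ has off-diagonal entries $\rho/4$, and $Y$ is admissible if $\|Y\|_\infty\le\rho/4$. The output has independent edges with means $\Theta_0+Y$. We put $\chi=\rho^{-1}\log^2n$ and assume that $\kappa\le c_0n\rho/\log n$.

In both cases, $G_Y$ has mean $\Theta_0+Y$ and covariance $\preceq\sigma^2/2$. A random admissible input with $\operatorname{Cov}(Y)\preceq\sigma^2/2$ therefore gives an output with covariance $\preceq\sigma^2$. Furthermore,

$$
\int\frac{dG_Y}{dG_0}\,\frac{dG_{Y'}}{dG_0}\,dG_0\le e^{\beta\langle Y,Y'\rangle},\qquad 2\le\beta\sigma^2\le6. \tag{5}
$$

For Gaussian outputs this is an equality with $\beta=2/\sigma^2$. For binary outputs, the left side is $\prod_{i<j}(1+2\beta Y_{ij}Y'_{ij})$, with $\beta^{-1}=(\rho/2)(1-\rho/4)$.

**Masking.** Say that a random input has *second moment at most $v$* if $\mathbb E\langle Y,U\rangle^2\le v\|U\|_{\rm F}^2$ for all $U$. To *mask* it, multiply it by an independent variable that takes each of the values $\pm1$ with probability $(2+4v/\sigma^2)^{-1}$ and is zero otherwise. The new output has mean $\Theta_0$ and covariance $\preceq\sigma^2$. The original output law is at most $2+4v/\sigma^2$ times the new one.

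**Pairs.** A *pair of length $d$ and exponent $\mathcal E$* consists of two laws $\mathsf P,\mathsf Q$ for $d$ networks, with the following properties.

- Both are mixtures of laws satisfying Assumption 1(a).
- Each component of $\mathsf P$ has constant mean $\Theta_0$.
- Each component of $\mathsf Q$ has constant mean $\Theta_0+M$, for some admissible $M$ with $\|M\|_{\rm F}\ge\kappa$ and $\operatorname{rank}(M)\le r$.
- Every measurable $\phi$ with values in $[0,1]$ satisfies $\mathsf Q\phi\le\frac12+e^{\mathcal E}\mathsf P\phi$.

A pair is *independent* if all its components are product laws over time. It is *elementary* if they all have the form $G_Y^{\otimes d}$. By the Cauchy–Schwarz inequality and $\sqrt x\le(1+x)/2$, the quantity $\log\int(d\mathsf Q/d\mathsf P)^2d\mathsf P$ is a valid exponent.

**Lemma 8.** *Suppose that $L\ge11$ and that there is a pair with $d\le\sqrt\Delta$ and $\mathcal E\le L/4$. Then the minimax delay over $\mathcal W$, or over $\mathcal B$ in the binary case, is at least $d/4$. An independent pair gives this bound for the temporally independent subclass. An elementary binary pair gives it for $\mathcal B^0$.*

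*Proof.* Starting at time $\Delta+1$, place $\lfloor\Delta/d\rfloor$ independent blocks with law $\mathsf P$. Use independent draws from $G_0$ at all other times. The blocks lie in $(\Delta,2\Delta]$, so this is a mixture of laws satisfying Assumptions 1 and 3.

A valid stopping time $T$ falls in one of the blocks, say $(\Delta',\Delta'+d]$, with probability at most $2\alpha/\sqrt\Delta\le2e^{-L/2}$. Replace that block by a draw from $\mathsf Q$, and continue with independent draws from the corresponding $G_M$. Let $\phi$ be the conditional probability that $T$ falls in the block, given the contents of the block. Under the new mixture,

$$
\mathbb P(T\le\Delta'+d)\le\alpha+\mathsf Q\phi\le\alpha+\tfrac12+2e^{-L/4}\le\tfrac34.
$$

Its expected truncated delay is thus at least $d/4$, and so is the supremum over its components. ∎

**Lemma 9.** *For every $d$, there is an elementary pair with exponent $6dns$, and an independent pair with exponent $d\log(2+4ns)$.*

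*Proof.* Let $M$ be the adjacency matrix of a complete bipartite graph with parts of size $m$, scaled so that $\|M\|_{\rm F}=\kappa$. It is admissible and has rank two. Take $\mathsf Q=G_M^{\otimes d}$. For the first claim, take $\mathsf P=G_0^{\otimes d}$ and use (5). For the second, mask each input, with $v=\kappa^2$. ∎

**Lemma 10.** *There are absolute constants $n_0$ and $c$ such that, if $n\ge n_0$ and $ds\le cr$, then*

*(i) there is an elementary pair with exponent $C(1+d^2s^2)$;*

*(ii) there is a pair with exponent $Cd\log(2+ds^2)$.*

*Proof.* **Step 1: the prior.** Let $k=\lfloor r/2\rfloor$, and let $U,V$ be independent $m\times k$ matrices of independent uniform signs. Put

$$
M=\frac{\kappa}{m\sqrt k}\begin{pmatrix}0&UV^\top\\VU^\top&0\end{pmatrix},
$$

padded with zeros if $n$ is odd. Let $\pi$ be the law of $M$ conditioned on

$$
\|UV^\top\|_{\rm F}^2\ge m^2k/2,\qquad\|U\|_{\rm op}\le C\sqrt m,\qquad\|UV^\top\|_\infty\le3\sqrt{k\log n}.
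$$

This event has probability at least $1/2$ for $n\ge n_0$. Indeed, $\|UV^\top\|_{\rm F}^2$ has mean $m^2k$ and variance at most $2m^2k^2$. The other two conditions follow from the standard norm bound for sign matrices (Vershynin, 2018, Theorem 4.4.5) and Hoeffding's inequality.

Under $\pi$, the matrix $M$ is admissible, with $\|M\|_{\rm F}\ge\kappa$ and rank at most $r$. Put $\mathsf Q=\int G_M^{\otimes d}\,\pi(dM)$.

**Step 2: the overlap.** For independent $M,M'\sim\pi$, put $R=\langle M,M'\rangle$. We claim that

$$
\log\mathbb Ee^{2\beta d|R|}\le B:=C(1+d^2s^2). \tag{6}
$$

Let $\epsilon$ be a vector of independent signs, and let $H$ be positive semidefinite with $\|H\|_{\rm op}\le1/4$. Gaussian linearisation gives

$$
\mathbb Ee^{\epsilon^\top H\epsilon}\le\det(I-2H)^{-1/2}\le e^{2\operatorname{tr}H}. \tag{7}
$$

Put $S=U^\top U'$, and let $v_j,v_j'$ be the rows of $V,V'$. Then $2\beta dR=\theta\sum_{j=1}^mv_j^\top Sv_j'$, where $\theta\le72ds/(mk)$. Since $ds\le cr$, we can make $\theta m$ as small as we wish.

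At the cost of a factor 4, remove the conditioning and retain only the indicators of the bounds on $\|U\|_{\rm op}$ and $\|U'\|_{\rm op}$. Integrate over $V'$ using $\cosh x\le e^{x^2/2}$, and then over $V$ using (7). This bounds the conditional mean of $e^{\pm2\beta dR}$ by $\exp(m\theta^2\|U^\top U'\|_{\rm F}^2)$. Applying (7) to each column of $U'$ bounds the mean of the latter by $\exp(2m^2k^2\theta^2)$. This proves (6).

Part (i) follows from (5) and (6), with $\mathsf P=G_0^{\otimes d}$.

**Step 3: masking the posterior.** For $0\le j<d$, let $\pi_j$ be the posterior law of $M$ after $j$ observations. Under $\mathsf Q$, the next observation is conditionally distributed as the output of an input drawn from $\pi_j$. This input has second moment at most

$$
\nu_j=\left(\iint\langle M,M'\rangle^2\,\pi_j(dM)\,\pi_j(dM')\right)^{1/2},
$$

because $\nu_j$ is the Hilbert–Schmidt norm of its second moment operator. Define $\mathsf P$ by masking this input at every step. Then $\mathsf P$ satisfies Assumption 1(a) with mean $\Theta_0$, and

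$$
\log\frac{d\mathsf Q}{d\mathsf P}\le\sum_{j<d}\log(2+4\nu_j/\sigma^2). \tag{8}
$$

Let $\Lambda_M=dG_M^{\otimes j}/dG_0^{\otimes j}$ and $\bar\Lambda=\int\Lambda_M\,\pi(dM)$. Draw the data from $\mathsf Q$, and then draw $M,M'$ independently from $\pi_j$. Their joint density with respect to $G_0^{\otimes j}\otimes\pi\otimes\pi$ is $\Lambda_M\Lambda_{M'}/\bar\Lambda$. Also $\mathsf Q(\bar\Lambda<e^{-x})\le e^{-x}$. By (5) and (6), for $x\ge0$,

$$
\mathbb P(\beta d|R|>B+2x)\le e^{-x}+e^x\,\mathbb E_{\pi\otimes\pi}\big[e^{\beta d|R|}\mathbf 1\{\beta d|R|>B+2x\}\big]\le2e^{-x}.
$$

Hence $\mathbb E_{\mathsf Q}\nu_j\le(\mathbb ER^2)^{1/2}\le C\sigma^2(1+ds^2)$. By Jensen's inequality, the right side of (8) has $\mathsf Q$-mean at most $Cd\log(2+ds^2)$. It exceeds twice this value with probability at most $1/2$, which proves (ii). ∎

### A.3 Noise that reproduces a low-rank change

For two tuples of complex matrices, $\cong$ denotes equivalence under a single unitary conjugation. Write $\Re Y=(Y+Y^*)/2$. For a random complex matrix, put

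$$
\mathsf v(Y)=\sup_{\|U\|_{\rm F}=1}\mathbb E|\operatorname{tr}(U^*Y)|^2.
$$

The functional $\sqrt{\mathsf v}$ is subadditive, and it does not increase under $\Re$ or under compression to a fixed subspace. For deterministic $B$, we have $\mathsf v(B\otimes Y)\le\|B\|_{\rm F}^2\mathsf v(Y)$.

Let $\omega=e^{2\pi\mathrm i/3}$. For $w=(w',w'')\in\mathbb F_3^h\times\mathbb F_3^h$, the Weyl operator acts on functions $f:\mathbb F_3^h\to\mathbb C$ by

$$
(W_wf)(x)=\omega^{w''\cdot(x+w')}f(x-w').
$$

Put $[w,u]=w'\cdot u''-u'\cdot w''$. Direct calculation gives

$$
W_wW_u=\omega^{[w,u]}W_{w+u},\qquad W_w^*=W_{-w},\qquad\operatorname{tr}W_w=3^h\mathbf 1\{w=0\}.
$$

The $W_w$ are therefore unitary and form an orthogonal basis of the matrix space. In particular, $\mathsf v(W_w)=3^{-h}$ for uniform $w$.

The reflection $f(x)\mapsto f(-x)$ conjugates $W_w$ to $W_{-w}$, so it commutes with $S_w=\Re W_w$. Let $S_w^+$ and $S_w^-$ be the restrictions of $S_w$ to the even and odd functions. Call $w_1,\ldots,w_p$ *isotropic* if they are linearly independent and all $[w_i,w_j]$ vanish.

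**Lemma 11.** *For $p\le h$, independent uniform vectors $w_1,\ldots,w_p$ are isotropic with probability at least $3^{-p^2}$. For every isotropic family,*

$$
(W_{w_i})_i\cong\Big(\bigoplus_{z\in\mathbb F_3^p}\omega^{z_i}I_{3^{h-p}}\Big)_i \tag{9}
$$

*and*

$$
(S_{w_i}\oplus1)_i\cong(S_{w_i}^+\oplus S_{w_i}^+)_i. \tag{10}
$$

*Proof.* A uniform vector extends an isotropic family of size $j<h$ with probability $3^{-j}-3^{j-2h}\ge3^{-j-1}$. Multiplying these bounds gives the first claim.

For an isotropic family, $y\mapsto W_{\sum_iy_iw_i}$ is a representation of $\mathbb F_3^p$ whose character vanishes away from zero. It is thus a multiple of the regular representation, which is (9).

Let $V_z$ be the joint eigenspaces in (9). The reflection exchanges $V_z$ and $V_{-z}$, and each $S_{w_i}$ is scalar on their sum. For $z\ne0$, this sum has even and odd parts of equal dimension. In the whole space, the dimension of the even part exceeds that of the odd part by one. The extra dimension must lie in $V_0$, where every $S_{w_i}$ equals 1. Hence $(S^+_{w_i})_i\cong(S^-_{w_i}\oplus1)_i$, and (10) follows. ∎

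The left side of (10) contains a fixed signal. The right side has a small second moment, so it can be masked cheaply. The difficulty is that isotropy is rare, whereas we must reproduce *typical* post-change data. We therefore build noise with so many independent pieces that one of them is likely to be isotropic.

**Lemma 12.** *Let $4\le r\le n$ and $n\ge n_0$. For every $d\ge1$, there is an independent pair of length $d$ with exponent*

$$
2d\log r+C^d\log(2+\chi s/r).
$$

*Proof.* **Step 1: parameters.** Let $k$ be the largest power of 3 with $4k\le r$. For a small absolute constant $c$, put

$$
\lambda=\frac{\kappa}{2\sqrt k},\qquad p=d3^d,\qquad q=\frac{c}{d(2+\chi s/r)}.
$$

Let $g$ be the smallest integer with $3^{g-d}\ge10q^{-p}3^{p^2}$. Let $h$ be the largest integer with $3^{g+h}\le m/4$. Then

$$
k>r/12,\qquad3^{g+h}\ge n/36,\qquad d(p+g)\le C^d\log(2+\chi s/r). \tag{11}
$$

If $3^h<k3^p$, then $ns\le9r^2(s/r)3^{g+p}$, and the second pair in Lemma 9 has the required exponent. We may therefore assume that $3^h\ge k3^p$.

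For a Hermitian matrix $H=H_1+\mathrm iH_2$ of size $3^{g+h}+k$, with $H_1,H_2$ real, define

$$
\iota(H)=\begin{pmatrix}H_1&-H_2\\H_2&H_1\end{pmatrix},\qquad
\Phi(H)=\begin{pmatrix}0&O\iota(H)O'^\top\\O'\iota(H)O^\top&0\end{pmatrix}.
$$

Here $\iota(H)$ and $\Phi(H)$ are padded with zeros to sizes $m$ and $n$. The matrices $O,O'$ are independent Haar orthogonal matrices, shared by all $d$ observations.

The map $\Phi$ multiplies ranks by 4 and Frobenius norms by 2. After averaging over $O,O'$, unitarily equivalent tuples have images with the same law.

**Step 2: the law with a change.** For $i\le d$ and $x\in\mathbb F_3^g$, take the following independent variables:

- $a_i$, uniform in $\mathbb F_3^g$;
- $w_{i,x}$, uniform in $\mathbb F_3^{2h}$;
- $\zeta_{i,x}$, equal to zero with probability $1-q$ and otherwise a uniform cube root of unity.

Writing $\mathbf e_x$ for the coordinate vectors of $\mathbb C^{\mathbb F_3^g}$, put

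$$
F_i=\sum_x\mathbf e_{x+a_i}\mathbf e_x^\top\otimes\zeta_{i,x}W_{w_{i,x}},\qquad Y_i=\lambda\Phi(\Re F_i\oplus I_k).
$$

The $F_i$ are independent and centred. For a matrix $U$ with blocks $U_{y,x}$,

$$
\mathbb E\big\{|\operatorname{tr}(U^*F_i)|^2\mid a_i\big\}=q3^{-h}\sum_x\|U_{x+a_i,x}\|_{\rm F}^2. \tag{12}
$$

Averaging over $a_i$ gives $\mathsf v(F_i)=q3^{-g-h}$.

Given $O,O'$, the inputs $Y_i$ are therefore independent with mean $M=\lambda\Phi(0\oplus I_k)$. This matrix has norm $\kappa$ and rank $4k\le r$. By (11),

$$
\operatorname{Cov}(Y_i\mid O,O')\preceq4\lambda^2q3^{-g-h}\le432\,q\sigma^2s/r\le\sigma^2/2.
$$

In the weighted case, let $\mathsf Q$ be the law of the outputs.

In the binary case, we first make the inputs admissible. Redraw $O,O'$ until $\|M\|_\infty\le\rho/8$. Replace $F_i$ by zero unless

$$
\|\lambda\Phi(\Re(\omega^jF_i))\|_\infty\le\rho/8\qquad\text{for }j=0,1,2.
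$$

Both this rule and the law of $F_i$ are invariant under multiplication by $\omega$. The noise thus remains centred, and its second moment does not increase. Let $\mathsf Q$ be the resulting output law.

These modifications occur with probability at most $1/4$. To see this, let $u,u'$ be independent uniform unit vectors in $\mathbb R^m$. For fixed $N$, we have $|u^\top Nu'|\le C\|N\|_{\rm F}\log(n)/n$ with probability at least $1-n^{-5}$. This follows by writing $u,u'$ as normalised Gaussian vectors, since a Gaussian bilinear form is sub-exponential at scale $\|N\|_{\rm F}$. By Markov's inequality, $\max_i\|F_i\|_{\rm F}^2\le10dqn$ with probability at least $0.9$. Since $d\le n$, a union bound shows that, with probability at least $3/4$,

$$
\|M\|_\infty\le\frac{C\kappa\log n}{n},\qquad
\max_{i,j}\|\lambda\Phi(\Re(\omega^jF_i))\|_\infty^2\le C\rho\,\frac sr\,dq\log^2n.
$$

For small $c_0$ and $c$, these bounds are at most $\rho/8$ and $(\rho/8)^2$.

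Fix a function $\phi$ of the outputs with values in $[0,1]$. Let $\psi(y_1,\ldots,y_d)$ be its mean under $\bigotimes_iG_{y_i}$ if all the $y_i$ are admissible, and zero otherwise. In both cases, in terms of the unmodified inputs,

$$
\mathsf Q\phi\le\tfrac14+\mathbb E\psi(Y_1,\ldots,Y_d). \tag{13}
$$

**Step 3: one piece absorbs the change.** The vectors $a_1,\ldots,a_d$ are linearly independent with probability at least $1-3^{d-g}\ge0.9$. In that case, the $F_i$ are simultaneously block diagonal, with one block for each of the $3^{g-d}$ cosets of the span of the $a_i$.

Each coset carries $p$ labels $(\zeta_{i,x},w_{i,x})$. Call the coset *good* if all its $\zeta_{i,x}$ are non-zero and its $w_{i,x}$ are isotropic. Given the $a_i$, the cosets are good independently, each with probability at least $q^p3^{-p^2}$. By the choice of $g$, with probability at least $3/4$ the $a_i$ are linearly independent and a good coset exists.

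Identify a good coset with $\mathbb F_3^d$, so that $a_i$ becomes the $i$th basis vector $\delta_i$. The factors $\zeta_{i,x}$ only relabel the joint eigenspaces in (9). The corresponding blocks of the $F_i$ are therefore equivalent to

$$
\Big(\bigoplus_{z\in\mathbb F_3^p}B_i^z\otimes I_{3^{h-p}}\Big)_i,\qquad
B_i^z=\sum_{x\in\mathbb F_3^d}\omega^{z_{i,x}}\mathbf e_{x+\delta_i}\mathbf e_x^\top. \tag{14}
$$

Write $z_{i,x}=z'_{i,x}+y_i$ with $z'_{i,0}=0$, so that $B_i^z=\omega^{y_i}B_i^{z'}$. Put $B_i=\bigoplus_{z'}B_i^{z'}$, a deterministic unitary matrix of size $3^p$. Define the integer $h'\ge d$ by $3^{h'}=3^{h-p+d}/k$. By (9), the tuple (14) is equivalent to $(B_i\otimes W_{u_i}\otimes I_k)_i$ for every isotropic family $u_1,\ldots,u_d\in\mathbb F_3^{2h'}$.

All the $B_i^0$ fix the constant vector. Hence $(B_i)_i\cong(B_i'\oplus1)_i$ for some deterministic unitary matrices $B_i'$. Taking Hermitian parts and appending the signal $I_k$ gives the tuple

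$$
\big(\{\Re(B_i'\otimes W_{u_i})\oplus S_{u_i}\oplus1\}\otimes I_k\big)_i.
$$

By (10), this is equivalent to $(\Gamma_i(u_i))_i$, where

$$
\Gamma_i(u)=\{\Re(B_i'\otimes W_u)\oplus S_u^+\oplus S_u^+\}\otimes I_k.
$$

**Step 4: the law without a change.** The mixture parameter consists of $O,O'$, a uniform linearly independent family $a_1,\ldots,a_d$, and a uniformly chosen coset of its span.

Given this parameter, generate the labels on all other cosets as in Step 2. Let $F_i^-$ be the resulting matrix with the chosen coset removed. Take independent uniform $u_i\in\mathbb F_3^{2h'}$, and put

$$
Z_i=\Re F_i^-\oplus\Gamma_i(u_i).
$$

Given the mixture parameter, the $Z_i$ are independent. By (12) and the properties of $\mathsf v$,

$$
\sqrt{\mathsf v(Z_i)}\le3^{-h/2}+\sqrt k\,(3^{p/2}+2)\,3^{-h'/2}\le4k\,3^p\,3^{-h/2}.
$$

By (11), the input $\lambda\Phi(Z_i)$ thus has conditional second moment at most

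$$
v=144\,\sigma^2sr\,9^p3^g.
$$

Replace this input by zero if it is inadmissible, and then mask it. Let $\mathsf P$ be the law of the outputs. Its components are product laws satisfying Assumption 1(a) with mean $\Theta_0$, and

$$
\mathbb E\psi\big(\lambda\Phi(Z_1),\ldots,\lambda\Phi(Z_d)\big)\le(2+4v/\sigma^2)^d\,\mathsf P\phi. \tag{15}
$$

**Step 5: comparison.** Whether a given coset is good is independent of the labels on the other cosets. If the chosen coset is good and the $u_i$ are isotropic, then Step 3 gives $(\Re F_i\oplus I_k)_i\cong(Z_i)_i$. There are at most $3^g$ cosets, and the $u_i$ are isotropic with probability at least $3^{-d^2}$. Averaging over $O,O'$ and taking a union bound over the cosets gives

$$
\mathbb E\psi(Y_1,\ldots,Y_d)\le\tfrac14+3^{g+d^2}\,\mathbb E\psi\big(\lambda\Phi(Z_1),\ldots,\lambda\Phi(Z_d)\big).
$$

Together with (13) and (15), this shows that the pair has exponent

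$$
(g+d^2)\log3+d\log\big\{2+576\,r^2(s/r)\,9^p3^g\big\}.
$$

By (11), this is at most $2d\log r+C^d\log(2+\chi s/r)$. ∎

## B Proofs of main results

### Proof of Theorem 1

By scaling, take $\sigma=1$.

**Step 1: false alarms.** Suppose that no change has occurred by time $t$. Apply Lemma 4 with $a=\lfloor t/4\rfloor$, and Lemma 7(i) with $M=0$. At most $t\ell$ directions are tested, so the probability of an alarm at time $t$ is at most

$$
t\ell e^{-\ell}\le te^{-\ell/2}\le\alpha^3t^{-2}.
$$

Summing over $t\ge16$ proves both statements about false alarms.

**Step 2: one attempt.** Since $D$ decreases with $s$, we may assume that $\|M\|_{\rm F}=\kappa$. Let $d$ be the smallest power of two with $d\ge C_2D$, where $C_2$ is a large absolute constant. Consider a time $t=\Delta+16di\le2\Delta$ with $i\ge1$. All the paired differences have mean $M$, and Lemma 4 applies with $a=\lfloor\Delta/2\rfloor$.

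We show that the stopping condition holds at time $t$ with probability at least $1/2$, given $\mathcal G_0$. The hypothesis $d\log(1+\kappa^2)\ge C_1L$ of Lemma 7 holds because $\kappa^2=ns$.

If the minimum in $D$ equals $D_{\rm F}$, then the second alternative in (3) holds for $j=0$, and Lemma 7(ii) applies directly.

Otherwise $d\ge C_2\{1+r/s+D_{\rm E}(1)\}$. Let $b$ be the largest grid value with $b\le10^{-7}ds/r$. For large $C_2$, this value exists and satisfies

$$
b\ge\min\{2^\ell,\ 2+s/r\}. \tag{16}
$$

Let $j$ be the largest index in $\{0,\ldots,d\}$ with $m_j\ge2r$, or $j=0$ if there is none. By Lemma 6 and Markov's inequality, $\|P_jMP_j\|_{\rm F}\ge\kappa/2$ with conditional probability at least $0.9$. It remains to check (3).

If $j<d$, then $m_{j+1}<2r$. By (2), $m_j^2\le64nbr\le d\kappa^2$, which is the first alternative.

If $j=d$, then $m_d\le2n8^{-d}b^{1-2^d}$. Since $8^d/2\ge d$ and $ds\ge1$, we get $\kappa^2/m_d\ge b^{2^d-1}$. Also $2^d-1\ge L/\log(2+s/r)$, because $d\ge C_2D_{\rm E}(1)$. By (16) and $\ell\ge6L$,

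$$
d\log(1+\kappa^2\sqrt L/m_d)\ge d(2^d-1)\log b\ge dL\ge C_1L,
$$

which is the second alternative.

In either case, Lemma 7(ii) gives an alarm with conditional probability at least $0.9\times3/4>1/2$.

**Step 3: repeated attempts.** The data used at time $\Delta+16di'$, for $i'<i$, are measurable with respect to the $\sigma$-field $\mathcal G_0$ of attempt $i$. Hence $\mathbb P(\hat t>\Delta+16di)\le2^{-i}$ whenever $16di\le\Delta$. Taking $i=\lfloor x/(16d)\rfloor$ and using $d\le2C_2D$ completes the proof. ∎

### Proof of Theorems 2 and 3

The upper bounds follow from Theorem 1, since moving the change location within $[\Delta,2\Delta]$ increases $D$ by at most a constant factor. The bound $D\lesssim D_0+L$ follows from $1/\log(1+x)\le1+1/x$ and $D_{\rm E}(1)\le2L$.

For the lower bounds, let $\chi$ be as in Section A.2, and write $D_{\rm E}=D_{\rm E}(\chi)$. The condition $\Delta\ge C_0D^2$ allows us to assume that $L$ exceeds any fixed absolute constant.

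In every class we have $\mathfrak D\ge1-\alpha$. Indeed, if the first $\Delta$ networks are independent draws from $G_0$, then $T\ge\Delta+1$ with at least this probability.

To prove $\mathfrak D\gtrsim x$ for a target $x\le D$, we apply Lemma 8 with $d=\lfloor cx\rfloor$ and small $c$. If $d=0$, the preceding bound suffices. Otherwise $d\le\sqrt\Delta$, and we need only a pair with exponent at most $L/4$.

**Step 1.** We have $\min\{6ns,\log(2+4ns)\}\lesssim\log(1+ns)$. Lemma 9 therefore gives $\mathfrak D\gtrsim L/\log(1+ns)$ with an independent pair. It also gives $\mathfrak D\gtrsim L/(ns)$ with an elementary pair.

If $n<n_0$, then $D\lesssim1+L/\log(1+ns)$ and $D_0\lesssim1+L/(ns)$, and all the claims follow. Assume from now on that $n\ge n_0$.

**Step 2.** Lemma 10(i) gives $\mathfrak D\gtrsim\min(r,\sqrt L)/s$ with an elementary pair. Together with Step 1, this proves Theorem 3(ii).

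**Step 3: the case $r/s\ge D_{\rm E}$.** Here it suffices to prove $\mathfrak D\gtrsim x$ for $x=\min\{D_{\rm F},r/s\}$.

If $r\le\sqrt L$, this follows from Step 2. It also follows from Step 2 if $s\le L^{-1/2}$, since then $D_{\rm F}\asymp\sqrt L/s$. If $s\ge r$, then $x\le1$. Thus independent pairs suffice under (1).

In the remaining case, $s\sqrt L>1$ and $d=\lfloor cx\rfloor\le L$. Lemma 10(ii) gives a pair with exponent at most

$$
Cd\log(2+s^2L)\le2Cc\,D_{\rm F}\log(1+s\sqrt L)\le L/4.
$$

**Step 4: the case $r/s<D_{\rm E}$.** Here it suffices to prove $\mathfrak D\gtrsim x$ for $x=\min\{D_{\rm F},D_{\rm E}\}$. We use the independent pair of Lemma 12, with $d=\lfloor cx\rfloor\ge1$.

Since $r<sD_{\rm E}\le2s\sqrt L$, we have $\log r\le2\log(1+s\sqrt L)$. Hence $2d\log r\le4cL\le L/8$.

Since $1\le d\le cD_{\rm E}$, a small enough $c$ gives

$$
C^d\le e^{D_{\rm E}/2}\le\frac{e^{D_{\rm E}}-1}{8}=\frac{L}{8\log(2+\chi s/r)}.
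$$

The exponent in Lemma 12 is therefore at most $L/4$.

Steps 1, 3 and 4 give $\mathfrak D\gtrsim D(\chi)$, and under (1) they use only independent pairs. This proves Theorem 2 and Theorem 3(i). ∎

## References

Bateni, A.-H., Minasyan, A. and Dalalyan, A. S. (2022). Nearly minimax robust estimator of the mean vector by iterative spectral dimension reduction. arXiv:2204.02323.

Carpentier, A. and Nickl, R. (2015). On signal detection and confidence sets for low rank inference problems. *Electronic Journal of Statistics*, 9.

Even-Dar, E., Mannor, S. and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7.

Ghoshdastidar, D., Gutzeit, M., Carpentier, A. and von Luxburg, U. (2020). Two-sample hypothesis testing for inhomogeneous random graphs. *Annals of Statistics*, 48.

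Gross, D. (2006). Hudson's theorem for finite-dimensional quantum systems. *Journal of Mathematical Physics*, 47.

Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. *Bernoulli*, 30.

Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Transactions on Information Theory*, 44.

Lovett, S., Moore, C. and Russell, A. (2015). Group representations that resist random sampling. *Random Structures & Algorithms*, 47.

Madrid Padilla, O. H., Yu, Y. and Priebe, C. E. (2022). Change point localization in dependent dynamic nonparametric random dot product graphs. *Journal of Machine Learning Research*, 23.

Minsker, S. (2018). Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Annals of Statistics*, 46.

Tang, E. Y. N., Chen, Y., Li, M. and Yu, Y. (2026). Online change point detection under heavy-tailedness and contamination. arXiv:2606.09737.

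Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Xu, H., Dubey, P. and Yu, Y. (2021). Online network change point detection with missing values and temporal dependence. arXiv:2110.06450.

Yu, Y., Madrid Padilla, O. H., Wang, D. and Rinaldo, A. (2021). Optimal network online change point localisation. arXiv:2101.05477.

Zhao, Y. (2018). Group representations that resist worst-case sampling. *Israel Journal of Mathematics*.
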